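# A SHARP SIGNAL THRESHOLD FOR SPARSE MODEL SELECTION IN VALIDATION SAMPLING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study model selection in a conditional mean model when the response and $p$ covariates are recorded for $n$ subjects, and only surrogates are recorded for $N$ others. No model is assumed for the surrogates. We assume light tails, nondegenerate variances, a well-conditioned design, and at most $s$ active covariates, where $s^2\log(2s)\log p=o(n)$. When $\log s=o(\log p)$, our procedure finds the true model once every oracle $t$-ratio exceeds $\sqrt{2\log p}$ by a fixed factor. These ratios use the smallest variance available with knowledge of the true model, within a chosen dictionary of controlled complexity. The estimator is asymptotically normal with that variance. If the dictionary approximates the efficient influence functions, at any rate, the variance attains the semiparametric bound. If also $N=O(n)$, no method can lower the constant $\sqrt2$, even locally. For a fixed law, a universal dictionary suffices, and the limiting covariance is at most that of the asymptotic likelihood-based LASSO.

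*Key words and phrases:* High-dimensional data, oracle property, selection threshold, semiparametric efficiency, validation sampling.

## 1. Introduction

Accurate measurements are often too costly to take on every subject in a study. A validation design records the response $y$ and covariates $\mathbf x\in\mathbb R^p$ for a subsample, and cheaper surrogates $\mathbf w$ for everyone. The surrogates are known to reduce the variance of regression estimates. When $p$ is large, we also want to know how much they help in finding the covariates that matter.

Leng and Leung (2011) proposed the asymptotic likelihood-based LASSO (ALL), which penalizes a quadratic form centered at the estimator of Chen and Chen (2000). For fixed $p$ and fixed coefficients, they proved root-$n$ consistency, selection consistency, asymptotic normality, and optimality among such quadratic forms. They left the high-dimensional case open. Their theory does not say how small a coefficient can be detected, and their variance need not reach the semiparametric bound of Robins, Rotnitzky, and Zhao (1994).

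Later work has treated parts of this problem. Chen et al. (2025) regularized the Chen-Chen correction to accommodate many surrogates, with $p=o(\sqrt n)$. Hou, Guo, and Cai (2023) and Ying et al. (2026) studied high-dimensional inference when some responses are missing. Ma and Li (2010) and Datta and Zou (2017) studied selection under models for the measurement error. Without surrogates, Fan and Liao (2014) obtained efficient estimates after selection. To our knowledge, none of this work determines the smallest detectable signal with its constant.

Exact constants are known for fully observed linear models. Roy, Tewari, and Zhu (2023) established the threshold $\sqrt{2\log p/n}$ for independent standard normal covariates and errors, with $s=O(\log p)$; see also Butucea et al. (2018) for the sequence model. Ji and Jin (2012) and Jin, Zhang, and Zhang (2014) derived phase diagrams for random supports and sparse Gram matrices. For general dependent designs, Gao and Aragam (2025) obtained optimal rates.

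We prove counterparts of the four theorems of Leng and Leung for sparse conditional mean models, allowing $\log p=o(n)$. Under the tail, eigenvalue and growth conditions of Section 4, one variance governs both estimation and selection. It is the smallest variance available, within a chosen dictionary, to an oracle who knows the active set and uses the surrogates. If $\log s=o(\log p)$, selection succeeds once each nonzero coefficient exceeds $\sqrt{2\log p}$ oracle standard errors by a fixed factor. If the dictionary approximates the efficient influence functions and $N=O(n)$, this constant is optimal among all procedures. The support is arbitrary, and neither the covariance matrix of $\mathbf x$ nor its inverse need be sparse. The result appears to be new even for $N=0$, where best subset selection can fail above this threshold.

The method has the screen-and-clean form of Wasserman and Roeder (2009). It uses the sample splitting of Ndaoud and Tsybakov (2020) and Roy, Tewari, and Zhu (2023), and the debiasing of Zhang and Zhang (2014) and Javanmard and Montanari (2014). That debiasing need not incur the full-model variance was observed by van de Geer (2019). Our main observation is that a very weak screen is enough to reach the oracle variance. The screen may keep far more than $n$ covariates. However, it keeps each inactive one with small probability, and a given instrument is appreciably correlated with few covariates. Adjusting for all the survivors therefore costs asymptotically no more than adjusting for the active set.

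Section 2 reviews the ALL estimator and defines the oracle variances. Section 3 describes the procedure, and Section 4 states its properties. Section 5 gives two examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Background

### 2.1. The Chen-Chen and ALL estimators

The validation sample $V$ consists of $n$ independent copies of $(y,\mathbf x,\mathbf w)\sim P$. The independent non-validation sample $\bar V$ consists of $N\ge0$ independent copies of $\mathbf w$. The surrogate may contain error-prone versions of $y$ and $\mathbf x$, or some of these variables themselves. Put $\rho=n/(n+N)$. We assume
$$E(y\mid\mathbf x)=g(\mathbf x'\beta^0), \tag{2.1}$$
with $g$ known. Let $\mathcal A=\{j:\beta_j^0\ne0\}$ and $d=|\mathcal A|$, and write
$$\varepsilon=y-g(\mathbf x'\beta^0),\qquad \sigma^2(\mathbf x)=E(\varepsilon^2\mid\mathbf x),\qquad a_b=\dot g(\mathbf x'b),\qquad a=a_{\beta^0}.$$
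We use $|\cdot|_q$ for vector norms, $\|\cdot\|_q$ for $L^q(P)$ norms, and $\|\cdot\|=\|\cdot\|_2$. The average over a sample $I$ is $\mathbb E_I$, and $\|h\|_I^2=\mathbb E_Ih^2$. The $j$th unit vector is $e_j$.

Let $\mathcal F^*$ be the set of square-integrable pairs $\theta=(h,f)$, where $h(\mathbf x)$ is an instrument and $f(\mathbf w)$ a control variate. For $I\subset V$, put
$$Z_I(\theta)=\mathbb E_I(h\varepsilon)-(1-\rho)(\mathbb E_If-\mathbb E_{\bar V}f),$$
omitting the second term if $N=0$. This has mean zero, and
$$v(\theta):=n\operatorname{Var}Z_V(\theta)=\rho E(h\varepsilon)^2+(1-\rho)\operatorname{Var}(h\varepsilon-f). \tag{2.2}$$
We write $v(\cdot,\cdot)$ for the associated bilinear form.

For fixed $p$, the usual expansion of the Chen-Chen estimator $\beta^{CC}$ states that, for each $u\in\mathbb R^p$,
$$u'(\beta^{CC}-\beta^0)=Z_V(\theta)+o_p(n^{-1/2})\quad\text{for some }\theta\text{ with }E(ha\mathbf x)=u. \tag{2.3}$$
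Here $h$ comes from the weights in the estimating equation, and $f$ from a working score for the surrogates. Let $\Sigma$ be the limiting covariance of $\sqrt n(\beta^{CC}-\beta^0)$ and let $\mathcal B=\mathcal A^c$. The ALL estimator of $\beta^0_{\mathcal A}$ has limiting covariance
$$\Gamma^{ALL}=\Sigma_{\mathcal{AA}}-\Sigma_{\mathcal{AB}}\Sigma_{\mathcal{BB}}^{-1}\Sigma_{\mathcal{BA}}.$$

### 2.2. Oracle variances

For a class $\mathcal G$ of pairs and $j\in S\supset\mathcal A$, define
$$\gamma_j(S,\mathcal G)=\min\{v(\theta):\theta\in\mathcal G,\ E(ha\mathbf x_S)=e_j\}. \tag{2.4}$$

For $\mathcal G=\mathcal F^*$ there is an explicit solution. Let $Q=E(\cdot\mid\mathbf w)$, and let $\Pi\xi=\varepsilon E(\varepsilon\xi\mid\mathbf x)/\sigma^2(\mathbf x)$ be the orthogonal projection onto $\mathcal H=\{h(\mathbf x)\varepsilon\}$. On $\mathcal H$, set
$$T=\mathrm{Id}-(1-\rho)\Pi Q,\qquad \zeta_k=\frac{ax_k\varepsilon}{\sigma^2(\mathbf x)},\qquad \Omega_{jk}=E(\zeta_jT^{-1}\zeta_k). \tag{2.5}$$
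The conditions below make $T$ and $\Omega$ positive definite and invertible. For $\xi=h\varepsilon$, the best control variate is $Q\xi$, which gives $v=E(\xi T\xi)$. Also $E(hax_k)=E(\xi\zeta_k)$. Hence the minimum of $v$ subject to $E(ha\mathbf x_S)=u$ is $u'\Omega_{SS}^{-1}u$, attained at $\xi=T^{-1}(\zeta_S'\Omega_{SS}^{-1}u)$. We call the solutions for $u=e_j$ the efficient pairs. The matrix $\Gamma^*=\Omega_{\mathcal{AA}}^{-1}$ is the bound of Robins, Rotnitzky, and Zhao (1994) for (2.1) with $\mathcal A$ known. Our proofs use only its variational description.

To estimate good pairs, we choose dictionaries $\phi(\mathbf x)$ and $\chi(\mathbf w)$ with $M$ entries in total, and a budget $B$. Let
$$\mathcal F=\{(u_1'\phi,\ u_2'\chi):|u_1|_1+|u_2|_1\le B\}.$$
We identify a member of $\mathcal F$ with its coefficient vector. Let $\theta_j=(h_j,f_j)$ attain $\gamma_j=\gamma_j(\mathcal A,\mathcal F)$, and put $\Gamma_{jk}=v(\theta_j,\theta_k)$. The oracle $t$-ratios are
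$$t_j=\frac{\sqrt n\,|\beta_j^0|}{\sqrt{\Gamma_{jj}}},\qquad t_j^*=\frac{\sqrt n\,|\beta_j^0|}{\sqrt{\Gamma^*_{jj}}}\ \ge t_j,\qquad j\in\mathcal A.$$

We call $\mathcal F$ *adequate for* $S$ if $\max_{j\in S}\{\gamma_j(S,\mathcal F)-\gamma_j(S,\mathcal F^*)\}\to0$. For $|S|\le s$, Lemma 1 shows that this holds whenever the largest $\sqrt v$-distance from an efficient pair to $\mathcal F$ tends to zero. No rate is needed.

## 3. The Screened Efficient Estimator

Choose an upper bound $s\ge1$ for $d$ and a level $\ell\ge\log p$. The main case is $\ell=\log p$. Put
$$L=\ell+\log M,\qquad \delta=\frac{\log(2s)}{\ell}+\frac{B^4L}{n},\qquad \eta=\frac1{\log(1/\delta)},$$
$$\lambda=\eta^{-1}\sqrt{\ell/n},\qquad \mu=\lambda\sqrt{\log B},\qquad \tau=\delta^{1/4}/\sqrt s.$$
Split $V$ into $I_1$ and $I_2$, each of size $m=\lceil\eta n\rceil$, and the remainder $I_3$.

One correction is used three times. Its inputs are a sample $I$, a set $S\ni j$, a vector $b$ supported on $S$, a pair $\theta$, and a tolerance $\mu'$. Let $\omega\in\mathbb R^I$ minimize $\|\omega\|_I$ subject to
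$$\big|\mathbb E_I\{(h+\omega)a_b\mathbf x_S\}-e_j\big|_\infty\le\mu', \tag{3.1}$$
and put
$$\bar\beta_j(I,S,b,\theta,\mu')=b_j+\mathbb E_I[(h+\omega)\{y-g(\mathbf x'b)\}]-(1-\rho)(\mathbb E_If-\mathbb E_{\bar V}f). \tag{3.2}$$

*Step 1 (initial fit).* Let $\dot G=g$ and $\mathcal L(b)=\mathbb E_{I_1}\{G(\mathbf x'b)-y\mathbf x'b\}$. Let $\tilde\beta$ minimize $\mathcal L(b)+\lambda|b|_1$.

*Step 2 (screening).* Let
$$\hat S=\big\{j:\ |\bar\beta_j(I_2,\{1,\dots,p\},\tilde\beta,0,\mu)|>\eta\sqrt{\ell/n}\big\}.$$

*Step 3 (instruments and control variates).* Put $\tilde\varepsilon=y-g(\mathbf x'\tilde\beta)$. With $\tilde\beta$ held fixed, define the symmetric matrix $H$ by
$$\theta'H\theta=\rho\operatorname{Var}(h\tilde\varepsilon)+(1-\rho)\operatorname{Var}(h\tilde\varepsilon-f).$$
Estimate each first and second moment of $(\phi\tilde\varepsilon,\chi)$ by the median of its averages over $\lceil24L\rceil$ nearly equal blocks of $I_2$ (see Lugosi and Mendelson (2019)). Substitute these estimates into $H$. As in Datta and Zou (2017), let $\hat H$ be a nonnegative definite matrix nearest to the result in the entrywise maximum norm. For $j\in\hat S$, let $\hat\theta_j=(\hat h_j,\hat f_j)$ minimize $\hat v(\theta)=\theta'\hat H\theta$ subject to
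$$\theta\in\mathcal F,\qquad \big|\mathbb E_{I_2}(ha_{\tilde\beta}\mathbf x_{\hat S})-e_j\big|_\infty\le\tau. \tag{3.3}$$

*Step 4 (selection).* Let $b$ be $\tilde\beta$ with its entries outside $\hat S$ set to zero. For $j\in\hat S$, compute $\bar\beta_j=\bar\beta_j(I_3,\hat S,b,\hat\theta_j,\mu)$, with weights $\omega_j$. Put $j$ in $\hat{\mathcal A}$ if
$$|\bar\beta_j|>(1+4\eta)\Big\{\hat v(\hat\theta_j)^{1/2}+\eta(1+\|\hat h_j\|_{I_3})+\eta^{-1}\|\omega_j\|_{I_3}\Big\}\sqrt{2\ell/n}. \tag{3.4}$$

*Step 5 (estimation).* Let $b^\circ$ minimize $\mathcal L$ over vectors supported on $\hat{\mathcal A}$. Put $\hat\beta_j=\bar\beta_j(I_3,\hat{\mathcal A},b^\circ,\hat\theta_j,0)$ for $j\in\hat{\mathcal A}$, and $\hat\beta_j=0$ otherwise.

The procedure solves $O(p)$ convex programs. An index whose program is infeasible in Steps 2–4 is discarded, and any other undefined estimate is set to zero.

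## 4. Theoretical Properties

The law $P$, the dictionaries and all sizes may depend on $n$. We assume the following for a constant $K$.

**(C1)** $0\le\dot g\le K$, $|\ddot g|\le K$, and $\|u'\mathbf x\|_{\psi_2}\le K|u|_2$ for all $u$. The smallest eigenvalue of $D=E(a\mathbf x\mathbf x')$ is at least $1/K$.

**(C2)** Almost surely, $\sigma^2(\mathbf x)\ge1/K$, and the $\psi_2$ norm of $\varepsilon$ given $\mathbf x$ is at most $K$.

**(C3)** $v(\theta)\ge\|h\|^2/K$ for every $\theta\in\mathcal F^*$.

**(C4)** The entries of $\phi$ include $x_1,\dots,x_p$ and have $\psi_2$ norm at most $K$. The entries of $\chi$ have $\psi_1$ norm at most $K$.

**(C5)** $d\le s$, $B\to\infty$, $s\sqrt{\log B}\le B^2$, and $\delta\to0$.

Here $\psi_2$ and $\psi_1$ denote the sub-Gaussian and sub-exponential norms. The conditions cover heteroscedastic linear regression, and logistic regression with a bounded linear predictor. If $N=O(n)$, (C3) follows from (C2) after enlarging $K$. For larger $N$, it says that the surrogates cannot predict $h\varepsilon$ almost perfectly. If $\ell=\log p$ and $M$ is polynomial in $p$, a budget satisfying (C5) exists whenever $\log(2s)=o(\log p)$ and $s^2\log(2s)\log p=o(n)$.

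The signal condition is
$$\min_{j\in\mathcal A}t_j^2\ge2r\ell\quad\text{for a fixed }r>1. \tag{4.1}$$

**Theorem 1.** (Rate of convergence) *Under* (C1)–(C5) *and* (4.1), $|\hat\beta-\beta^0|_2=O_p(\sqrt{d/n})$.

**Theorem 2.** (Selection consistency) *Under* (C1)–(C5) *and* (4.1), $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.

**Theorem 3.** (Asymptotic normality) *Assume* (C1)–(C5) *and* (4.1). *For any sets $J\subset\mathcal A$ of fixed size,*
$$\sqrt n\,\Gamma_{JJ}^{-1/2}(\hat\beta_J-\beta_J^0)\to_dN(0,\mathrm{Id}),$$
*and $\hat\theta_j'\hat H\hat\theta_k-\Gamma_{jk}\to_p0$ for $j,k\in J$. If $\mathcal F$ is adequate for $\mathcal A$, both statements hold with $\Gamma^*$ in place of $\Gamma$.*

These results hold along every sequence of laws satisfying the conditions, and hence uniformly over such laws. The next theorem shows that the constant in (4.1) cannot be reduced. The obstruction is present near every admissible law.

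**Theorem 4.** (Asymptotic optimality) *Assume* (C1)–(C5) *with $\ell=\log p$, $d<s$ and $N=O(n)$. Fix $0<r<1$. There are a set $\mathcal K\subset\mathcal A^c$ with $|\mathcal K|/p\to1$, and laws $P_k$ for $k\in\mathcal K$, with the following properties for large $n$, uniformly in $k$.*

(a) *$dP_k/dP\le1+o(1)$. The law $P_k$ satisfies* (2.1) *with active set $\mathcal A\cup\{k\}$, and satisfies* (C1)–(C5) *with a larger constant $K$.*

(b) *$t_k^*(P_k)^2\ge2r\log p$, and $t_j^*(P_k)\ge\{1-o(1)\}t_j^*(P)$ for $j\in\mathcal A$. If, under $P$, $\mathcal F$ is adequate for $\mathcal A\cup\{k\}$ uniformly in $k$, the same holds with $t$ in place of $t^*$.*

(c) *Every selector $\check{\mathcal A}$ based on $V$ and $\bar V$ satisfies*
$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Pr\nolimits_{P_k}\big(\check{\mathcal A}=\mathcal A\cup\{k\}\big)\to0.$$

In particular, if $P$ satisfies (4.1), every squared efficient $t$-ratio of every $P_k$ is at least $2r\log p$, and yet selection is impossible. Since $P_k\ll P$, the alternatives preserve structural facts, such as $y$ being binary or being a component of $\mathbf w$.

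For a fixed law, efficiency needs no smoothness or sparsity of the efficient pairs. Let $x_1,x_2,\dots$ be a finite or infinite sequence, of which the first $p$ are observed, with $p$ tending to its length. Fix two sequences of functions bounded by one, whose spans are dense in the $L^2$ spaces of the covariates and of $\mathbf w$. Each function of the covariates should involve finitely many of them. For real coordinates, indicators of rational boxes serve for every law. Form the dictionaries from $\mathbf x$ and initial segments of these sequences. The segments should involve only observed covariates, and have lengths at most $n$ that tend to infinity.

**Corollary 1.** *Let the law be fixed, with $\mathcal A$ finite and with* (2.1), (C1) *and* (C2) *holding for the whole covariate sequence. Suppose $\rho\to\rho_0\in(0,1)$ and $\log p=o(n)$. Use the dictionaries above, a fixed $s\ge d$, $\ell=\log(np)$, and $B\to\infty$ with $B^4\ell=o(n)$. Then*
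$$\Pr(\hat{\mathcal A}=\mathcal A)\to1,\qquad\sqrt n(\hat\beta_{\mathcal A}-\beta^0_{\mathcal A})\to_dN(0,\Gamma^*),$$
*where $\Gamma^*$ is computed from the whole sequence and $\rho_0$. For fixed $p$, $\Gamma^{ALL}-\Gamma^*$ is nonnegative definite for every initial estimator satisfying* (2.3).

**Remark 1.** If $\log s$ is not $o(\log p)$, Theorems 1–3 still apply with $\ell/\log p\to\infty$ arbitrarily slowly, subject to (C5). Some restriction on $s$ is needed for the constant in Theorem 4 to be attainable. Even in the Gaussian sequence model, the threshold for $s=p^\alpha$, $0<\alpha<1$, is $\sqrt{2\log p}+\sqrt{2\log s}$ (Butucea et al. (2018)).

## 5. Examples

### 5.1. Errors in the response and the covariates

Let $y=\mathbf x'\beta^0+\varepsilon$, with $\mathbf x\sim N(0,D)$, $\varepsilon\sim N(0,\sigma^2)$, $|\beta^0|_2=O(1)$ and $N=O(n)$. The unknown matrix $D$ is arbitrary, with eigenvalues bounded away from zero and infinity. Let $\mathbf w=(\tilde y,\tilde{\mathbf x})=(y+u_0,\mathbf x+\mathbf u)$, where
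$$u_0\sim N\{0,(R_y^{-1}-1)\sigma^2\},\qquad \mathbf u\sim N\{0,(R_x^{-1}-1)D\}.$$
Here $\sigma>0$ and $R_x,R_y\in(0,1]$ are fixed, and $\mathbf x,\varepsilon,u_0,\mathbf u$ are independent. Take $\phi=\mathbf x$, and let $\chi$ contain all products of two entries of $\mathbf w$.

The variable $z=\tilde y-R_x\tilde{\mathbf x}'\beta^0$ is independent of $\tilde{\mathbf x}$. Gaussian conditioning gives
$$Q(c'\mathbf x\,\varepsilon)=\frac{\sigma^2R_x}{Ez^2}(c'\tilde{\mathbf x})z+\frac{\sigma^2(1-R_x)c'D\beta^0}{(Ez^2)^2}(z^2-Ez^2). \tag{5.1}$$
Applying $\Pi$ gives a linear combination of $c'\mathbf x\,\varepsilon$ and $\mathbf x'\beta^0\varepsilon$. Thus, for $S\supset\mathcal A$, the operator $T$ preserves the span of $\{x_k\varepsilon:k\in S\}$, and the efficient instruments are linear in $\mathbf x_S$. Additive constants in $f$ do not affect $v$. By (5.1), the efficient pairs therefore have $\ell_1$ norm $O(s)$ when $|S|\le s$. So $\mathcal F$ is adequate if $s=o(B)$, which (C5) permits when $s^4\log p=o(n)$ and $\log(2s)=o(\log p)$.

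If $R_x=1$ or $|\beta^0|_2\to0$, (5.1) shows that the threshold for $(\beta_j^0)^2$ is asymptotically
$$\sigma^2\{1-(1-\rho)R_xR_y\}\,(D_{\mathcal{AA}}^{-1})_{jj}\,\frac{2\log p}{n}.$$
Setting $\rho=1$ gives the threshold for methods that use only the validation sample. For $\rho=0.1$ and $R_x=R_y=0.9$, the surrogates reduce it to $27.1\%$ of that value. Correlations with inactive covariates do not enter the formula.

### 5.2. Best subset selection

Let $N=0$, $\sigma=1$, $p\to\infty$ and $\log p=o(n)$. Let the covariates be standard normal and independent, except that $\operatorname{corr}(x_1,x_2)=\varrho\in(0,1)$. Take $\beta^0=(b,-b,0,\dots,0)'$ with
$$nb^2(1-\varrho^2)=2r\log p,\qquad1<r<1+\varrho.$$
Theorem 2 applies. The true pair reduces the residual sum of squares by
$$2nb^2(1-\varrho)\{1+o_p(1)\}=\Big\{\frac{4r}{1+\varrho}+o_p(1)\Big\}\log p.$$

Now split the inactive covariates into two halves, and greedily choose one from each. Given the current residual, the normalized inner products with a fresh half are independent standard normal variables. The residual and all columns have squared length $n\{1+o_p(1)\}$. Each choice therefore reduces the sum of squares by at least $\{2-o_p(1)\}\log p$.

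With probability tending to one, two inactive covariates thus fit better than the true pair. Best subset selection fails, whatever penalty is placed on model size. This is the signal cancellation discussed by Jin, Zhang, and Zhang (2014).

## 6. Conclusion

Under (C1)–(C5), surrogates lower the signal needed for selection by the same factor as they lower the oracle standard error. The resulting threshold is optimal when the dictionary is adequate, $\log s=o(\log p)$ and $N=O(n)$.

We do not claim that the growth condition (C5) is necessary, and the lower bound does not cover $N/n\to\infty$. The Cox model and biased validation sampling are not treated. The tuning sequences were chosen for the asymptotic analysis, and their finite-sample calibration remains to be studied.

## Appendix: Proofs

Throughout, $n$ is large, $c$ and $C$ are positive constants, and "w.h.p." means with probability tending to one. The symbol $\nu$ denotes a deterministic sequence, changing from line to line, that is $o(\eta^k)$ for every $k$. Any positive power of $\delta$ times any power of $\eta$ is such a sequence. By (C5),
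$$\sqrt s=o(B),\qquad B^2\sqrt{L/n}\le\delta^{1/2},\qquad\log(2s)\le\delta\ell.$$
Fitted quantities are held fixed inside $E$, $v$ and $\|\cdot\|$. We use Bernstein's inequality in this form: an average of $k$ independent centered variables with bounded $\psi_1$ norm exceeds $C\sqrt{t/k}$ in absolute value with probability at most $2e^{-t}$, for $t\le k$.

Testing against unit vectors and using (C1) gives
$$|E(ha\mathbf x)|_2\le C\|h\|,\qquad|E\{h(a_b-a)\mathbf x\}|_2\le C\|h\|\,|b-\beta^0|_2. \tag{A.1}$$
In particular, $D_b=E(a_b\mathbf x\mathbf x')$ has smallest eigenvalue at least $1/(2K)$ when $|b-\beta^0|_2$ is small. For $|S|\le s$, the pair $(\mathbf x_S'D_{SS}^{-1}e_j,0)$ lies in $\mathcal F$ and is feasible in (2.4). With (A.1) and (C3), this gives
$$c\le\gamma_j(S,\mathcal F^*)\le\gamma_j(S,\mathcal F)\le C.$$
The feasible set in (2.4) is convex, so a minimizer $\theta^\circ$ and any feasible $\theta$ satisfy
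$$v(\theta-\theta^\circ)\le v(\theta)-v(\theta^\circ). \tag{A.2}$$

**Lemma 1.** *Let $\mathcal G$ be $\mathcal F$ or $\mathcal F^*$, and let $|S|\le s$. Suppose $\theta\in\mathcal G$, $v(\theta)\le C$ and $|E(ha\mathbf x_S)-e_j|_2\le t$, where $0<t\le1$. Then some $\theta^\dagger$ feasible in* (2.4) *has $v(\theta^\dagger-\theta)\le Ct^2$.*

**Proof.** Put $u=e_j-E(ha\mathbf x_S)$ and $h^\dagger=\mathbf x_S'D_{SS}^{-1}\{e_j+(1-t)u/t\}$. The coefficients of $h^\dagger$ have $\ell_2$ norm at most $2K$, and $\ell_1$ norm at most $2K\sqrt s\le B$. Take $\theta^\dagger=(1-t)\theta+t(h^\dagger,0)$. $\square$

**Lemma 2.** *Let $Z=\sum c_iW_i$, where the $W_i$ are independent and centered, $\|W_i\|_{\psi_1}\le CB$, $0\le c_i\le2/n$ and $\sum c_i\le2$. If $\varsigma\ge\eta/2$, $n\operatorname{Var}Z\le\varsigma^2$ and $0<z\le3\sqrt\ell$, then*
$$\Pr(|Z|>z\varsigma/\sqrt n)\le2\exp\{-(1-\nu)z^2/2\}.$$

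**Proof.** Let $u=z\sqrt n/\varsigma$. Then $\max_iuc_iB\to0$, and the Cauchy-Schwarz inequality gives
$$E\big(|W_i|^3e^{uc_i|W_i|}\big)\le CB^2\|W_i\|,\qquad\sum c_i^3\|W_i\|\le\Big(\operatorname{Var}Z\sum c_i^4\Big)^{1/2}\le\frac{C\varsigma}{n^2}. \tag{A.3}$$
By Taylor's formula,
$$\log Ee^{\pm uZ}\le\frac{z^2}2+\frac{CB^2z^3}{\varsigma^2\sqrt n}\le(1+\nu)\frac{z^2}2.$$
Markov's inequality completes the proof. $\square$

**Lemma 3.** *W.h.p., $|\tilde\beta-\beta^0|_2\le C\lambda\sqrt s$ and $|\tilde\beta-\beta^0|_1\le C\lambda s$. Also, w.h.p., $\mathcal L$ attains its minimum over vectors supported on $\mathcal A$, and every minimizer is within Euclidean distance $\eta^{-1}\sqrt{s/n}$ of $\beta^0$.*

**Proof.** We follow the restricted convexity argument of Negahban et al. (2012). Let $\mathcal U=\{u:|u|_2=1,\ |u|_1\le4\sqrt s\}$. Write $[z]$ for $z$ clipped at $\pm M_0$, with the constant $M_0$ chosen so that $Ea[u'\mathbf x]^2\ge3/(4K)$ on $\mathcal U$. Symmetrization and contraction give
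$$E\sup_{u\in\mathcal U}\big|(\mathbb E_{I_1}-E)a[u'\mathbf x]^2\big|\le C\sqrt{s\ell/m}\to0.$$
Since $g$ is nondecreasing, it follows that w.h.p., for all $u\in\mathcal U$ and $0<t\le t_0=1/(4K^2M_0^3)$,
$$u'\{\nabla\mathcal L(\beta^0+tu)-\nabla\mathcal L(\beta^0)\}\ge t\,\mathbb E_{I_1}a[u'\mathbf x]^2-Kt^2M_0^3\ge\frac t{4K}. \tag{A.4}$$
The left side is nondecreasing in $t$.

By Bernstein's inequality, $|\nabla\mathcal L(\beta^0)|_\infty\le\lambda/2$ w.h.p. The penalized objective is then coercive. Its optimality condition gives, for $\Delta=\tilde\beta-\beta^0$,
$$0\le\Delta'\{\nabla\mathcal L(\tilde\beta)-\nabla\mathcal L(\beta^0)\}\le\tfrac32\lambda|\Delta_{\mathcal A}|_1-\tfrac12\lambda|\Delta_{\mathcal A^c}|_1.$$
Hence $|\Delta|_1\le4\sqrt s|\Delta|_2$, and (A.4) gives $\min(|\Delta|_2,t_0)\le6K\lambda\sqrt s\to0$. This proves the first claim.

For the second, $E|\nabla_{\mathcal A}\mathcal L(\beta^0)|_2^2\le Cs/m=o(\eta^{-2}s/n)$. By (A.4), w.h.p. the radial derivative of $\mathcal L$ at radius $\eta^{-1}\sqrt{s/n}$ is positive in every direction supported on $\mathcal A$. Convexity gives the claim. $\square$

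We next expand (3.2). Suppose $S\supset\mathcal A$ and put $\Delta=b-\beta^0$. Taylor's formula and (3.1) give
$$\bar\beta_j-\beta_j^0=Z_I(\theta)+\mathbb E_I(\omega\varepsilon)+R_j,\qquad|R_j|\le\mu'|\Delta|_1+K\|h+\omega\|_I\{\mathbb E_I(\mathbf x'\Delta)^4\}^{1/2}. \tag{A.5}$$
If $b$ is independent of $I$, Markov's inequality bounds the last square root by $|\Delta|_2^2/\eta$ w.h.p. This event does not depend on $j$. If $\mu'=\mu$ and $b$ satisfies the bounds for $\tilde\beta$ in Lemma 3, then $s\sqrt{\log B}\le B^2$ gives
$$|R_j|\le\nu(1+\|h\|_I+\|\omega\|_I)\sqrt{\ell/n}\quad\text{for all }j. \tag{A.6}$$
The weights depend on the records in $I$ only through their covariates. Given these covariates and the earlier subsamples, $\mathbb E_I(\omega\varepsilon)$ is therefore centered and sub-Gaussian, with scale $C\|\omega\|_I/\sqrt{|I|}$.

**Proof of Theorem 2.** *(i) Screening.* Condition on $I_1$, with the bounds of Lemma 3 in force. By Bernstein's inequality, w.h.p. the weights $e_j'D_{\tilde\beta}^{-1}\mathbf x_i$ are feasible in Step 2 and have empirical norm at most $C$, for all $j$. Thus there is an event $E_0$, determined by $I_1$ and the covariates in $I_2$, on which all the minimizing weights have norm at most $C$ and (A.6) holds. Its probability tends to one.

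On $E_0$, each screening statistic differs from $\beta_j^0$ by more than $\eta\sqrt{\ell/n}$ with conditional probability at most
$$\pi=2\exp(-c\eta^3\ell).$$
Since $\log(2s)\le\delta\ell$ and $\log(1/\delta)=1/\eta$, we have $s^2\delta^{-1/2}\pi\to0$. By (4.1), $|\beta_j^0|\ge c\sqrt{\ell/n}$ on $\mathcal A$. Hence $\hat S\supset\mathcal A$ w.h.p.

The oracle instruments $h_j$ are deterministic and $\|h_j\|\le C$. By (A.1),
$$E\Big[1_{E_0}\sum_{j\in\mathcal A}\sum_{k\in\hat S\setminus\mathcal A}\{E(h_jax_k)\}^2\Big]\le\pi\sum_{j\in\mathcal A}|E(h_ja\mathbf x)|_2^2\le Cs\pi=o(\tau^2).$$
Therefore, w.h.p.,
$$\hat S\supset\mathcal A,\qquad\max_{j\in\mathcal A}|E(h_ja\mathbf x_{\hat S})-e_j|_2\le\tau/2. \tag{A.7}$$

*(ii) The fitted pairs.* Given $I_1$, the entries of $(\phi\tilde\varepsilon,\chi)$ have bounded fourth moments. By Chebyshev's inequality, each block average is within $C\sqrt{L/m}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, each median has this accuracy except with probability $e^{-3L}$. The projection at most doubles the maximum error, because $H$ is nonnegative definite. So w.h.p. all entries of $\hat H-H$ are bounded by $C\sqrt{L/m}$.

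For $\theta\in\mathcal F$, we also have
$$|(\theta'H\theta)^{1/2}-v(\theta)^{1/2}|\le\|h(\tilde\varepsilon-\varepsilon)\|\le CB\lambda\sqrt s.$$
Hence, w.h.p.,
$$\sup_{\theta\in\mathcal F}|\hat v(\theta)^{1/2}-v(\theta)^{1/2}|\le\nu. \tag{A.8}$$
Apply Bernstein's inequality to the entries of $\phi a_{\tilde\beta}\mathbf x'$ and use (A.1). W.h.p., for all $\theta\in\mathcal F$,
$$|\mathbb E_{I_2}(ha_{\tilde\beta}\mathbf x)-E(ha\mathbf x)|_\infty\le CB\sqrt{L/m}+C\|h\|\lambda\sqrt s\le\nu\tau(1+\|h\|). \tag{A.9}$$

Let $j\in\mathcal A$. By (A.7) and (A.9), $\theta_j$ is feasible in (3.3). By (A.8), $v(\hat\theta_j)\le\gamma_j+\nu$, and so $\|\hat h_j\|\le C$ by (C3). A second use of (A.9) gives
$$|E(\hat h_ja\mathbf x_{\mathcal A})-e_j|_2\le2\tau\sqrt s=2\delta^{1/4}.$$
Lemma 1 yields an exactly feasible pair within $\sqrt v$-distance $\nu$ of $\hat\theta_j$. Applying (A.2) to that pair gives the first bound below. The second then follows from (C3), (A.1) and (A.7):
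$$\max_{j\in\mathcal A}v(\hat\theta_j-\theta_j)\le\nu,\qquad\max_{j\in\mathcal A}|E(\hat h_ja\mathbf x_{\hat S})-e_j|_2\le\nu. \tag{A.10}$$

*(iii) Inactive covariates.* Condition on $I_1$ and $I_2$, with the preceding bounds in force. Since $\hat S\supset\mathcal A$, the truncation in Step 4 does not increase the error of $\tilde\beta$. Thus (A.6) applies. As $|I_3|\ge(1-3\eta)n$,
$$v(\theta)\le n\operatorname{Var}Z_{I_3}(\theta)\le(1+2\eta)^2v(\theta). \tag{A.11}$$
Use Lemma 2 with $\varsigma=(1+2\eta)\{v(\hat\theta_j)^{1/2}+\eta/2\}$ and $z=(1+\eta)\sqrt{2\ell}$. Outside an event of probability at most $2pe^{-(1+\eta)\ell}\to0$, every remaining index satisfies
$$|Z_{I_3}(\hat\theta_j)|\le(1+4\eta)\{\hat v(\hat\theta_j)^{1/2}+\eta/2+\nu\}\sqrt{2\ell/n}.$$
Also, w.h.p., $|\mathbb E_{I_3}(\omega_j\varepsilon)|\le C\|\omega_j\|_{I_3}\sqrt{\ell/n}$ for all these $j$. The sum of these two bounds and (A.6) is less than the right side of (3.4). Hence $\hat{\mathcal A}\subset\mathcal A$ w.h.p.

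*(iv) Active covariates.* Entrywise concentration of $\mathbb E_{I_3}\phi\phi'$ gives $\|h\|_{I_3}^2\le\|h\|^2+\nu$ on $\mathcal F$, w.h.p. Thus $\max_{j\in\mathcal A}\|\hat h_j\|_{I_3}\le C$.

To bound the weights, put
$$u_j=\{(D_b)_{\hat S\hat S}\}^{-1}\{e_j-E(\hat h_ja_b\mathbf x_{\hat S})\},\qquad F_j=\hat h_j+u_j'\mathbf x_{\hat S}.$$
By (A.1) and (A.10), $|u_j|_2\le\nu$. By construction, $E(F_ja_b\mathbf x_{\hat S})=e_j$. We have $\|F_j\|\le C$ and $\|F_j\|_{\psi_2}\le CB$. For a large constant $C_1$,
$$E(F_j^2x_k^2)\le C_1\|F_j\|^2\log B+\|F_j\|_4^2\big\{E\big(x_k^41_{\{x_k^2>C_1\log B\}}\big)\big\}^{1/2}\le C\log B.$$
Apply Lemma 2 with $\varsigma=C\sqrt{\log B}$ and $z=3\sqrt\ell$ to at most $p^2$ averages. W.h.p.,
$$\max_{j\in\mathcal A}|\mathbb E_{I_3}(F_ja_b\mathbf x_{\hat S})-e_j|_\infty\le C\sqrt{(\ell\log B)/n}\le\mu.$$
So the weights $u_j'\mathbf x_{\hat S}$ are feasible. By Bernstein's inequality, w.h.p. their empirical norms are at most $C|u_j|_2$ for all $j\in\mathcal A$. Hence $\max_{j\in\mathcal A}\|\omega_j\|_{I_3}\le\nu$.

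It follows that the threshold in (3.4) is $\{1+o(1)\}\sqrt{2\gamma_j\ell/n}$, uniformly over $\mathcal A$. Lemma 2 with $z=\eta\sqrt\ell$ gives $\max_{j\in\mathcal A}|Z_{I_3}(\hat\theta_j)|\le C\eta\sqrt{\ell/n}$, except with probability $2se^{-\eta^2\ell/4}\to0$. By (A.5) and (A.6), $\max_{j\in\mathcal A}|\bar\beta_j-\beta_j^0|=o_p(\sqrt{\ell/n})$. Since $r>1$ in (4.1), every active covariate is selected w.h.p. $\square$

**Proof of Theorems 1 and 3.** By Theorem 2, we may run Step 5 with $\mathcal A$ in place of $\hat{\mathcal A}$. Then $b^\circ$ depends only on $I_1$. By Lemma 3 and (A.5) with $\mu'=0$, w.h.p.,
$$|R_j|\le K\eta^{-3}(s/n)\|\hat h_j+\omega\|_{I_3}\le\nu n^{-1/2}\|\hat h_j+\omega\|_{I_3}.$$
By (A.1), (A.10) and entrywise concentration, w.h.p.,
$$\max_{j\in\mathcal A}|\mathbb E_{I_3}(\hat h_ja_{b^\circ}\mathbf x_{\mathcal A})-e_j|_2\le\nu+CB\sqrt{sL/n}\le\nu.$$
The matrices $\mathbb E_{I_3}(a_{b^\circ}\mathbf x_{\mathcal A}\mathbf x_{\mathcal A}')$ and $\mathbb E_{I_3}(\mathbf x_{\mathcal A}\mathbf x_{\mathcal A}')$ are w.h.p. within $Cs\sqrt{\ell/n}\to0$ of their means in operator norm. Therefore (3.1) has an exact solution that is linear in $\mathbf x_{\mathcal A}$ and has empirical norm at most $\nu$.

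On these events, $\mathbb E_{I_3}(\omega\varepsilon)$ has second moment at most $\nu/n$ given $I_1$, $I_2$ and the covariates in $I_3$. By (A.10) and (A.11), so does $Z_{I_3}(\hat\theta_j-\theta_j)$ given $I_1$ and $I_2$. Hence there is an event $E_1$, with probability tending to one, such that
$$\max_{j\in\mathcal A}\,nE\big[\{\hat\beta_j-\beta_j^0-Z_{I_3}(\theta_j)\}^21_{E_1}\big]\to0. \tag{A.12}$$
Summing over $\mathcal A$ and using $\gamma_j\le C$ proves Theorem 1.

For a unit vector $u\in\mathbb R^J$, put $\theta=\sum_{j\in J}u_j\theta_j$. Then $E(ha\mathbf x_J)=u$, so (A.1) and (C3) give $c\le v(\theta)=u'\Gamma_{JJ}u\le C$. By (A.3), the third absolute moments of the centered summands of $\sqrt nZ_{I_3}(\theta)$ sum to $O(B^2/\sqrt n)\to0$. Lyapunov's theorem, (A.11) and (A.12) give the normal limit.

Consistency of $\hat\theta_j'\hat H\hat\theta_k$ follows from (A.10) and from (A.8) applied to $(\hat\theta_j\pm\hat\theta_k)/2$. Finally, if $\mathcal F$ is adequate, (A.2) for $\mathcal F^*$ shows that each $\theta_j$ approaches its efficient pair in $\sqrt v$-distance. Thus $\Gamma_{JJ}-\Gamma^*_{JJ}\to0$. $\square$

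**Proof of Theorem 4.** All bounds below are uniform in $k$, and $\rho\ge c$.

*(i) The set $\mathcal K$.* We have $\rho\,\mathrm{Id}\le T\le\mathrm{Id}$. By (C1) and (C2), $c|u|_2\le\|\sum u_k\zeta_k\|\le C|u|_2$. So the eigenvalues of $\Omega$ lie in $[c,C]$, and $\sum_k|\Omega_{\mathcal Ak}|_2^2\le Cs$. Put
$$\mathcal K=\{k\notin\mathcal A:|\Omega_{\mathcal Ak}|_2^2\le\sqrt{s/p}\}.$$
This omits at most $s+C\sqrt{sp}=o(p)$ indices. For $k\in\mathcal K$ and $S=\mathcal A\cup\{k\}$, the matrix $\Omega_{SS}$ is block diagonal up to $o(1)$ in operator norm. Hence, under $P$,
$$\gamma_k(S,\mathcal F^*)=1/\Omega_{kk}+o(1),\qquad\gamma_j(S,\mathcal F^*)=\Gamma^*_{jj}+o(1),\quad j\in\mathcal A. \tag{A.13}$$

*(ii) A least favorable score.* Let $\xi=T^{-1}\zeta_k$ and $U=\xi-(1-\rho)Q\xi$. Then $EU=0$, $\Pi U=\zeta_k$ and $QU=\rho Q\xi$. It follows that
$$E(\varepsilon U\mid\mathbf x)=ax_k,\qquad n\|U\|^2+N\|QU\|^2=n\{\|\xi\|^2-(1-\rho)\|Q\xi\|^2\}=n\Omega_{kk}. \tag{A.14}$$
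The operators $\Pi$ and $Q$ are contractions on $L^2$. They are also bounded on $L^4$, the former by (C2). In the series $\xi=\sum_{i\ge0}\{(1-\rho)\Pi Q\}^i\zeta_k$, the first $i$ terms therefore sum to a variable of $L^4$ norm at most $C^{i}$. The remainder has $L^2$ norm at most $C(1-c)^i$. Thus $U^2$ and $(QU)^2$ are uniformly integrable over $n$ and $k$.

*(iii) The alternatives.* Fix $r<r_1<r_2<1$, and define $\alpha>0$ by $n\alpha^2\Omega_{kk}=2r_1\log p$. Then $\alpha\to0$. Put
$$\kappa=g(\mathbf x'\beta^0+\alpha x_k)-g(\mathbf x'\beta^0),\qquad\bar U=U1_{\{|U|\le\alpha^{-1/4}\}},\qquad\mathcal E=\{|x_k|\le\alpha^{-1/4}\}.$$
On $\mathcal E$, define
$$q_0(\mathbf x)=\frac{\kappa-\alpha E\{(\varepsilon-\kappa)\bar U\mid\mathbf x\}}{E\{(\varepsilon-\kappa)\operatorname{sgn}\varepsilon\mid\mathbf x\}}.$$
By (C2) and Hölder's inequality, $E(|\varepsilon|\mid\mathbf x)\ge c$. Since $|\kappa|\le K\alpha^{3/4}$ on $\mathcal E$, the denominator is bounded below and $|q_0|\le C\alpha^{3/4}$. Let $P_k$ have density
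$$q\propto1_{\mathcal E}\{1+\alpha\bar U+q_0(\mathbf x)\operatorname{sgn}\varepsilon\}$$
with respect to $P$. The choice of $q_0$ gives $E\{q(\varepsilon-\kappa)\mid\mathbf x\}=0$. So $P_k$ satisfies (2.1) exactly, with coefficient vector $\beta^0+\alpha e_k$.

By (A.14), the numerator of $q_0$ equals
$$(\kappa-\alpha ax_k)+\alpha E\{\varepsilon(U-\bar U)\mid\mathbf x\}+\alpha\kappa E(\bar U\mid\mathbf x).$$
These terms have $L^2$ norms $O(\alpha^2)$, $o(\alpha)$ and $O(\alpha^{7/4})$, the second by uniform integrability. Also $P(\mathcal E^c)=o(\alpha^2)$. The normalizing constant is thus $1+o(\alpha)$, and
$$0\le q\le1+o(1),\qquad\|q-1-\alpha U\|=o(\alpha). \tag{A.15}$$

The tail conditions on $\mathbf x$, $\phi$ and $\chi$ persist because $q\le2$. The eigenvalue condition persists because $\|qa_{\beta^0+\alpha e_k}-a\|_4\to0$. On $\mathcal E$, the conditional density given $\mathbf x$ changes by a factor $1+o(1)$, and the error shifts by $o(1)$. This gives (C2), and hence (C3). Part (a) follows.

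*(iv) The $t$-ratios.* Let $\mathcal G$ be $\mathcal F$ or $\mathcal F^*$, and let $\theta$ attain $\gamma_j(S,\mathcal G)$ under $P$. Since $q\le1+o(1)$, (2.2) gives
$$v_{P_k}(\theta)^{1/2}\le\{1+o(1)\}\{v(\theta)^{1/2}+K\alpha^{3/4}\|h\|\}.$$
Under $P_k$, the constraint in (2.4) is violated by at most $C\|h\|\,\|qa_{\beta^0+\alpha e_k}-a\|_4=o(1)$ in Euclidean norm. Lemma 1, applied under $P_k$, shows that $\gamma_j(S,\mathcal G)$ increases by at most $o(1)$ in passing from $P$ to $P_k$. Together with (A.13) and $r_1>r$, this proves both statements in (b).

*(v) Impossibility.* The density of $\mathbf w$ under $P_k$, relative to $P$, is $Qq$. It satisfies (A.15) with $QU$ in place of $U$. For $0\le z\le2$,
$$0\le z\log z-z+1\le(z-1)^2,\qquad z\log^2z\le C(z-1)^2,$$
and $z\log z-z+1\sim(z-1)^2/2$ as $z\to1$. By uniform integrability,
$$E(q\log q)=\tfrac12\alpha^2\|U\|^2+o(\alpha^2),\qquad E(q\log^2q)=O(\alpha^2).$$
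The same holds for $Qq$ and $QU$.

Let $\Lambda_k$ be the likelihood ratio of all the observed data under $P_k$ against $P$. By (A.14) and $N=O(n)$, under $P_k$ the variable $\log\Lambda_k$ has mean $\{r_1+o(1)\}\log p$ and variance $O(\log p)$. Hence $\Pr_{P_k}(\Lambda_k>p^{r_2})\to0$. The events $\{\check{\mathcal A}=\mathcal A\cup\{k\}\}$ are disjoint, so
$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Pr\nolimits_{P_k}(\check{\mathcal A}=\mathcal A\cup\{k\})\le o(1)+\frac{p^{r_2}}{|\mathcal K|}\sum_{k\in\mathcal K}\Pr\nolimits_P(\check{\mathcal A}=\mathcal A\cup\{k\})\to0.$$
This proves (c). $\square$

**Proof of Corollary 1.** Conditions (C1)–(C5) hold, and (4.1) holds because $t_j^2\ge cn$ and $\ell=o(n)$. Replacing $\rho$ by $\rho_0$ changes $v$ by a factor $1+o(1)$. By density, each efficient pair for the whole covariate sequence is a limit of members of $\mathcal F$. Lemma 1 gives $\limsup\gamma_j\le\Gamma^*_{jj}$. By (A.2), $\theta_j$ converges to that efficient pair, so $\Gamma\to\Gamma^*$. Theorems 2 and 3 give the two limits.

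For fixed $p$, (2.3) and Section 2.2 give $u'\Sigma u\ge u_{\mathcal A}'\Gamma^*u_{\mathcal A}$ for all $u$. The minimum of the left side over $u_{\mathcal B}$ is $u_{\mathcal A}'\Gamma^{ALL}u_{\mathcal A}$. $\square$

## References

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837-1875.

Chen, J., Wang, H., Lumley, T., Dai, X. and Chen, Y. (2025). Surrogate-powered inference: Regularization and adaptivity. arXiv:2512.21826.

Chen, Y. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. *J. Roy. Statist. Soc. Ser. B* **62**, 449-460.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.* **45**, 2400-2426.

Fan, J. and Liao, Y. (2014). Endogeneity in high dimensions. *Ann. Statist.* **42**, 872-917.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

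Hou, J., Guo, Z. and Cai, T. (2023). Surrogate assisted semi-supervised inference for high dimensional risk prediction. *J. Mach. Learn. Res.* **24**.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869-2909.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**, 73-103.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* **15**, 2723-2772.

Leng, C. and Leung, D. H.-Y. (2011). Model selection in validation sampling: An asymptotic likelihood-based LASSO approach. *Statist. Sinica* **21**, 659-678.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* **19**, 1145-1190.

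Ma, Y. and Li, R. (2010). Variable selection in measurement error models. *Bernoulli* **16**, 274-300.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* **66**, 2517-2532.

Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* **27**, 538-557.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89**, 846-866.

Roy, S., Tewari, A. and Zhu, Z. (2023). High-dimensional variable selection with heterogeneous signals: A precise asymptotic perspective. arXiv:2201.01508.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Statist.* **13**, 2970-3008.

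Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* **37**, 2178-2201.

Ying, C., Deng, S., Ning, Y., Zhao, J. and Zhang, H. (2026). Dependable exploitation of high-dimensional unlabeled data in an assumption-lean framework. arXiv:2603.27869.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76**, 217-242.
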